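# Spurious Maxima and a Sharp Initialization Threshold for ECM in a Rank-One Tensor Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the initialization condition in the tensor clustering theory of Cai, Zhang and Sun can be weakened. We study unpenalized expectation conditional maximization (ECM) for the symmetric two-component tensor normal mixture with a rank-one mean and a shared separable covariance. If the covariance is known, population ECM converges to the truth from almost every start. If it is estimated, the population likelihood has spurious local maxima that cluster no better than a coin flip. They exist for every order $M\ge2$, all mode dimensions at least two, and every positive signal strength.

We then consider $p\times\cdots\times p$ tensors with isotropic noise, $p\to\infty$, and any sample size $n\ge p^{4M}$. At fixed signal strength, an initial correlation of at least $(1+c)/\sqrt p$ in every mode leads to recovery. A correlation of at most $(1-c)/\sqrt p$ in every mode leaves ECM trapped at all iterations. A uniformly random start succeeds with limiting probability below $1/2$, even if the covariance starts at its true value. If the mean has entries of constant order and the covariance starts at the one-cluster fit, then $\exp(cp^{1/M})$ random restarts all fail with probability tending to one.

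**Keywords:** expectation conditional maximization; random initialization; separable covariance; spurious local maxima; tensor clustering.

## 1 Introduction

Tensor-valued observations, such as images and time-varying networks, often come from several unobserved groups. Two assumptions make a mixture model for such data tractable: the means have low rank, and the covariances are Kronecker products. Cai, Zhang and Sun (2021), hereafter CZS, combine the two and fit the model by ECM (Meng and Rubin, 1993). Their main guarantees are local. For rank one, their Condition 2 places each initial factor within distance $1/2$ of the true unit vector, which means a correlation of at least $7/8$. Their Section 5 needs no condition on the initial factors, but it treats a symmetric two-component fit with known covariance and a zero or very weak signal.

One might expect the local condition to be unnecessary for two symmetric components. For vector data with known covariance, EM converges from almost every start (Xu, Hsu and Maleki, 2016; Daskalakis, Tzamos and Zampetakis, 2017), and random initialization is nearly minimax optimal (Wu and Zhou, 2021). The standard examples of spurious maxima use three or more components (Jin et al., 2016) or fixed unequal weights (Xu, Hsu and Maleki, 2018). Zhang et al. (2026) give a recent high-dimensional failure result for gradient EM.

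The known obstacles to finding a rank-one tensor come from noise, and they disappear when the signal or the sample is large enough (Montanari and Richard, 2014; Ben Arous, Gheissari and Jagannath, 2020; Lyu and Xia, 2023). For vector data, an unknown covariance can slow EM down (Dwivedi et al., 2020) and appears to raise the sample size that efficient algorithms need (Davis, Díaz and Wang, 2021).

In this paper, we show that the two tensor structures together create an obstacle that persists with unlimited data. We take the symmetric rank-one model from Section 5 of CZS and let the algorithm estimate the shared covariance. We prove three results.

1. The population likelihood has spurious local maxima at every signal strength, for every tensor format with $M\ge2$ modes of dimension at least two (Theorem 1).
2. For $p\times\cdots\times p$ tensors at fixed signal strength, the required correlation $7/8$ can be lowered to $(1+c)/\sqrt p$ but not to $(1-c)/\sqrt p$. A differential equation determines the limiting success probability of a random start (Theorem 2 and Corollary 1).
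3. If the covariance starts at the one-cluster fit, a strong signal enlarges the set of failing starts, until it contains almost all random starts (Theorem 3).

The last two results assume isotropic noise, $p\to\infty$ and $n\ge p^{4M}$. They hold for all iterations, without sample splitting. None of the results contradicts the local theorems of CZS.

The mechanism is simple. Let the true mean have norm $\lambda$, and let $\alpha_m$ be the correlation between the fitted and true factors in mode $m$. While the clusters are unresolved, each covariance factor absorbs a spike of size about $\lambda^2/p^{M-1}$ along the true direction. The E-step discounts that direction, while the mean update pulls toward it. For fixed $\lambda$ and small correlations, one iteration gives roughly

$$
\alpha_m\longmapsto\alpha_m\Big\{1+\lambda^2\Big(\prod_{l\ne m}\alpha_l^2-p^{-(M-1)}\Big)\Big\}.
$$

The sign of the drift does not depend on $\lambda$. The two terms balance at $\alpha_l=p^{-1/2}$, which is also the size of a random correlation.

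Section 2 states the model and Section 3 the algorithm. Section 4 presents the results, and Section 5 discusses them. The proofs are in the supplement.

## 2 Model and problem

### 2.1 Notation and tensor algebra

We identify a tensor with a vector in $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_M}$, and put $d=\prod_md_m$ and $D_m=d/d_m$. The mode-$m$ unfolding of $Y$ is $Y_{(m)}\in\mathbb R^{d_m\times D_m}$. For vectors $a_1,\dots,a_M$, write $a_{-m}=\bigotimes_{l\ne m}a_l$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. Positive constants $c,C$ may change from line to line.

For a positive definite $D_m\times D_m$ matrix $\Gamma$, define a linear map from $d\times d$ matrices to $d_m\times d_m$ matrices by

$$
T_m(YZ^\top;\Gamma)=Y_{(m)}\Gamma Z_{(m)}^\top/\operatorname{tr}\Gamma .
$$

This map preserves positive semidefiniteness and sends $I$ to $I$. Hence it does not increase the norm of a symmetric matrix.

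### 2.2 Symmetric tensor mixture with unknown covariance

We observe $n$ independent copies of

$$
X=\xi\theta+Z,\qquad \theta=\lambda v,\qquad v=v_1\otimes\cdots\otimes v_M .
$$

Here $\lambda>0$, the $v_m$ are unit vectors, $\xi$ is a uniform random sign, and $Z\sim N(0,I)$ is independent of $\xi$. We fit the correctly specified model

$$
\tfrac12N(U,\Omega^{-1})+\tfrac12N(-U,\Omega^{-1}),\qquad U=\omega\,\beta_1\otimes\cdots\otimes\beta_M,\qquad \Omega=\kappa\bigotimes_m\Omega_m,
$$

with unit vectors $\beta_m$, scalars $\omega\ge0$ and $\kappa>0$, and positive definite $\Omega_m$.

Let $S_n=n^{-1}\sum_iX_iX_i^\top$ and $W=\Omega U$. Up to a constant, the log-likelihood is

$$
\ell_n(U,\Omega)=G_n(\Omega)-\tfrac12\langle U,W\rangle+\frac1n\sum_i\log\cosh\langle W,X_i\rangle,\tag{1}
$$

where $G_n(\Omega)=\frac12\log\det\Omega-\frac12\operatorname{tr}(\Omega S_n)$. We allow $n=\infty$, in which case averages become expectations and we drop the subscript. Thus $S=I+\theta\theta^\top$.

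The fitted clustering rule is $\operatorname{sign}\langle W,X\rangle$. Up to a swap of labels, its error on a new observation is

$$
\operatorname{err}(U,\Omega)=\Phi\big(-|\langle W,\theta\rangle|/\|W\|\big),
$$

where $\Phi$ is the standard normal distribution function.

## 3 ECM estimation

One iteration maps $(U,\Omega)$ to $(U^+,\Omega^+)$ as follows.

**E-step.** Compute $Y=F_n(\Omega U)$, where $F_n(W)=n^{-1}\sum_iX_i\tanh\langle W,X_i\rangle$.

**CM-step for the mean.** For $m=1,\dots,M$, let $\beta_m^+$ be the unit vector in the direction of

$$
Y_{(m)}\Big(\bigotimes_{l<m}\Omega_l\beta_l^+\otimes\bigotimes_{l>m}\Omega_l\beta_l\Big).
$$

With $\beta^+=\bigotimes_m\beta_m^+$, set $\omega^+=\langle Y,\Omega\beta^+\rangle/\langle\beta^+,\Omega\beta^+\rangle$ and $U^+=\omega^+\beta^+$.

**CM-step for the covariance.** Put $V=S_n-YU^{+\top}-U^+Y^\top+U^+U^{+\top}$. For $m=1,\dots,M$, set

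$$
\Omega_m^+=T_m(V;\Gamma_m)^{-1},\qquad\Gamma_m=\bigotimes_{l<m}\Omega_l^+\otimes\bigotimes_{l>m}\Omega_l .
$$

Finally, set $\kappa^+=\prod_{l<M}(d_l/\operatorname{tr}\Omega_l^+)$.

Up to the allocation of scale among factors, each update is an exact conditional maximization. Hence $\ell_n$ never decreases.

**Connection to existing EM-type algorithms.** If the covariance step is omitted and $\Omega=I$, this is the balanced algorithm in Section 5 of CZS. The covariance step is the flip-flop update of Dutilleul (1999), and it is step 2.3 of their Algorithm 1 without penalties.

Their unpenalized Algorithm 1, with two clusters and rank one, produces exactly our iterates in the following situation. It starts from equal weights, opposite means and equal covariances, and it runs on the population or on the sample augmented by its negatives.

## 4 Theoretical analysis

We first record that the rank constraint alone causes no difficulty.

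**Proposition 1.** *Let $n=\infty$ and keep $\Omega=I$ fixed. If $\langle U^{(0)},\theta\rangle\ne0$, then $U^{(t)}$ converges to $\theta$ or to $-\theta$.*

### 4.1 Spurious local maxima

**Theorem 1.** *Let $M\ge2$, $\min_md_m\ge2$ and $\lambda>0$. There is a nonempty compact set $\mathcal A$ of parameters $(U,\Omega)$ with the following properties.*

*(a) On $\mathcal A$, we have $U\neq0$ and $\langle\beta_m,v_m\rangle=\langle\Omega_m\beta_m,v_m\rangle=0$ for all $m$. In particular, $\operatorname{err}=1/2$.*

*(b) On $\mathcal A$, the population likelihood takes a constant value $\ell^*<\ell(\theta,I)$. At every other point of some neighborhood of $\mathcal A$, it is less than $\ell^*$.*

*(c) Every neighborhood $\mathcal N$ of $\mathcal A$ contains a neighborhood $\mathcal N'$ such that, with probability tending to one as $n\to\infty$, every ECM sequence started in $\mathcal N'$ stays in $\mathcal N$ forever.*

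The model and the algorithm are equivariant under invertible linear maps in each mode. Theorem 1 therefore applies to any separable true covariance, after whitening.

### 4.2 Theory with fixed signal strength

We next ask which starting values are trapped.

**Condition 1.** The order $M\ge2$ and a constant $L\ge1$ are fixed. All mode dimensions equal $p$, and $p\to\infty$. Moreover,

$$
d^4\le n\le\infty,\qquad L^{-1}\le\lambda\le L\sqrt d,\qquad 0<\omega^{(0)}\le L .
$$

The upper bound on $\lambda$ follows from the bounded-entry assumption of CZS. We have not optimized the exponent in $n\ge d^4$. Write $D=p^{M-1}$.

We consider two initial covariances. The *oracle start* is the true value $\Omega^{(0)}=I$. The *pooled start* is the one-cluster fit, that is, a maximizer of $G_n$ over separable matrices.

Fix any $\delta\in(0,1/2)$. A run **fails** if, for every $t\ge0$,

$$
\max_m|\langle\beta_m^{(t)},v_m\rangle|\le\delta\qquad\text{and}\qquad\operatorname{err}(U^{(t)},\Omega^{(t)})\ge\tfrac12-\delta .
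$$

It **succeeds** if, for all sufficiently large $t$,

$$
\min_\pm\|U^{(t)}\mp\theta\|\le\delta\lambda\qquad\text{and}\qquad\|\Omega^{(t)}-I\|\le\delta .
$$

Theorems 2 and 3 hold on a single event $\mathcal E$, defined in Lemma 2, which depends only on the data and has probability tending to one. They therefore also cover data-dependent initial factors.

Put $x_m=p\langle\beta_m^{(0)},v_m\rangle^2$, and use $x\in[0,\infty)^M$ as the initial value of

$$
\frac{dx_m}{d\tau}=\prod_{l=1}^Mx_l-x_m,\qquad m=1,\dots,M.\tag{2}
$$

Let $\mathcal B_0$ be the set of initial values whose solution enters $\{\max_mx_m<1\}$. Let $\mathcal B_\infty$ be the set whose solution enters $\{\min_mx_m>1\}$. Both regions are forward invariant, so $\mathcal B_0$ and $\mathcal B_\infty$ are disjoint. They are also relatively open.

**Theorem 2.** *Suppose Condition 1 holds with $\lambda$ fixed, and use either the oracle or the pooled start. Fix $c_1>1$ and compact sets $\mathcal K_0\subset\mathcal B_0$ and $\mathcal K_\infty\subset\mathcal B_\infty$. For all large $p$, the following hold on $\mathcal E$.*

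*(a) Every run with $x\in\mathcal K_0$ fails. In particular, every run with $\max_mx_m\le1/c_1$ fails.*

*(b) Every run with $x\in\mathcal K_\infty$, or with $\min_mx_m\ge c_1$, succeeds.*

Thus the threshold $p^{-1/2}$ for the initial correlations is sharp, including its constant. Part (a) applies even when the weight and the covariance start at their true values.

**Corollary 1.** *In the setting of Theorem 2, let the $\beta_m^{(0)}$ be independent and uniform on the unit sphere. The probabilities of success and failure converge to $\pi_M$ and $1-\pi_M$, where*

$$
\pi_M=\mathbb P\{(g_1^2,\dots,g_M^2)\in\mathcal B_\infty\}
$$

*for independent standard normal $g_m$. Moreover,*

$$
0<\pi_M\le\min\big\{\mathbb P(\chi^2_M\ge M),\ M(2/\pi)^{(M-1)/2}\big\}<\tfrac12,
$$

*and*

$$
\pi_2=\frac4\pi\int_0^{\pi/4}(\tan\varphi)^{1/\cos2\varphi}\,d\varphi .
$$

The limit depends on neither $\lambda$ nor $n$, and it decays exponentially in the order. Numerically, $\pi_2\approx0.25$ and $\pi_3<0.40$.

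### 4.3 Theory with growing signal strength

**Theorem 3.** *Suppose Condition 1 holds, and use the pooled start. Fix $c_0\in(0,1)$ and put*

$$
\Lambda=\max\{1,(\lambda^2/D)^{1/M}\}.
$$

*For all large $p$, on $\mathcal E$, every run with $\max_mx_m\le c_0\Lambda$ fails. Given any data in $\mathcal E$, a run from independent uniform factors therefore fails with probability at least $1-2M\exp(-c_0\Lambda/2)$.*

If the entries of $\theta$ have constant order, then $\lambda^2\asymp d$ and $\Lambda\asymp p^{1/M}$. The clusters are then separated by order $\sqrt d$ standard deviations. Nevertheless, for some $c>0$, all of $\exp(cp^{1/M})$ random restarts fail with probability tending to one.

### 4.4 Proof outline and key technical challenges

For Theorem 1, we maximize the likelihood over the parameters that are invariant under the reflections $v_m\mapsto-v_m$. Such a maximizer is stationary, an instance of symmetric criticality (Palais, 1979). The work lies in showing that the Hessian is negative in every direction that breaks the symmetry, although mean and covariance perturbations interact.

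For Theorems 2 and 3, we rescale the correlations to the size of a random start, as Ben Arous, Gheissari and Jagannath (2022) do for stochastic gradient descent. At fixed $\lambda$, the drift per iteration is only of order $1/D$, so the effect of the fitted mean on the covariance must be controlled over long times. At large $\lambda$, the covariance step contracts poorly, and we control it through monotonicity of the likelihood instead.

## 5 Discussion

The information missing from the fitted mean is present in the fitted covariance. For fixed $\lambda$, the proof of Lemma 4 shows that the $m$th pooled covariance factor is $I+(\lambda^2/D)v_mv_m^\top+o(1/D)$. Its leading eigenvector is therefore consistent for $\pm v_m$. Under Condition 1, Theorem 2(b) shows that starting from these eigenvectors succeeds.

Three questions remain open. We do not know whether a trap persists when cluster-specific covariances are allowed to separate, or when penalties are added. We prove no matching success statement for growing $\lambda$, and Theorem 3 makes no claim about the oracle start. Finally, our analysis of the iterates does not cover small samples, where sampling noise competes with the drift in (2).

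---

# Supplementary Materials

Section A states the technical lemmas. Section B proves the main results, and Section C proves the lemmas.

## A Technical lemmas

For the current iterate, write

$$
W=w\,u,\qquad u=\bigotimes_mu_m,\qquad u_m=\frac{\Omega_m\beta_m}{\|\Omega_m\beta_m\|},\qquad q_m=\langle u_m,v_m\rangle,\qquad q=\prod_mq_m .
$$

A prime marks the same quantities computed from $(\beta_m^+,\Omega_m)$, and a plus marks those computed from $(\beta_m^+,\Omega_m^+)$. We write $w_t$ for the value of $w$ at iteration $t$. For a positive definite $A$, put $r_m(A)=v_m^\top Av_m/\operatorname{tr}A$.

**Lemma 1 (Population E-step).**

*(a) Let $y=\langle W,\theta\rangle$ and $a=\mathbb E\operatorname{sech}^2(y+wg)$, where $g\sim N(0,1)$. Then $F(W)=a(W+\rho y\theta)$, where $1\le\rho\le e^{2|y|}$ and $a\rho\le(1+w^2)^{-1/2}$.*

*(b) If $\chi\ge0$ and $w_{t+1}^2\le(1+\chi)w_t^2/(1+w_t^2)$ for $0\le t<T$, then $w_T^2\le\chi+1/T$.*

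*(c) Fix $\lambda$ and $C$, and put $f(w)=\langle F(wv),v\rangle$. Suppose $0<w_t\le C$ and $w_{t+1}=(1+e_t)f(w_t)$. Then $\limsup_t|w_t-\lambda|$ is as small as desired once $\limsup_t|e_t|$ is small enough.*

The remaining lemmas assume Condition 1. All $O(\cdot)$ and $o(\cdot)$ terms in them are uniform in the iteration number. Define $\epsilon>0$, $h$, $\nu>0$ and $\eta$ by

$$
\epsilon\{p+(p-1)\epsilon\}^{M-1}=\lambda^2,\qquad h=\frac\epsilon{1+\epsilon},\qquad\nu^{-2}=p+(p-1)\epsilon,\qquad\eta=\frac{(1+\lambda^2)\log d}{d^{3/2}} .
$$

The definitions give

$$
\lambda^2\nu^{2M-2}=\epsilon,\qquad\Lambda\le1+\epsilon\le Cp^{1/M},\qquad\nu^{-2}=p(1+\epsilon)(1-h/p).\tag{3}
$$

Since $M\ge2$, it follows that

$$
\nu\ge cp^{-3/4},\qquad(1+\epsilon)\nu\le Cp^{-1/4},\qquad\lambda^2\nu^{2M}\le C/p,\qquad Dh\nu\ge c(1+\epsilon)p^{-1/2}.\tag{4}
$$

For the last bound, use $h\ge c/D$ and $\nu\ge(2p)^{-1/2}$ when $\epsilon\le1$, and $Dh\nu\ge cp^{1/4}$ otherwise. We also have

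$$
\eta\le\frac{C\log p}p,\qquad\frac\eta{h\nu}\le C(1+\epsilon)^{M+1/2}p^{-(M+1)/2}\log p=o(1).\tag{5}
$$

**Lemma 2 (Sampling error).** *Let $\mathcal E$ be the event that*

$$
\|S_n-S\|\le\eta,\qquad(1-d^{-1})S\preceq S_n\preceq(1+d^{-1})S,\qquad\|F_n(W)-F(W)\|\le\eta\|W\|\ \text{ for all }W .
$$

*Then $\mathbb P(\mathcal E)\to1$.*

On $\mathcal E$, Lemma 1 gives $Y=aw(u+\rho\lambda^2qv)+O(\eta w)$. Put $\gamma_m=\prod_{l<m}\langle u_l,u_l'\rangle$. Whenever $\gamma_m>0$, the vector $\beta_m^+$ is a positive multiple of

$$
b_m=u_m+k_mv_m+O\Big(\frac\eta{a\gamma_m}\Big),\qquad k_m=\frac{\rho\lambda^2q}{\gamma_m}\prod_{l<m}q_l'\prod_{l>m}q_l .\tag{6}
$$

The new weight is

$$
\omega^+=\langle Y,u'\rangle\Big/\prod_l\langle\beta_l^+,u_l'\rangle.\tag{7}
$$

Writing $\Gamma_m=\bigotimes_{l\ne m}A_l$, the covariance step gives

$$
\begin{gathered}
(\Omega_m^+)^{-1}=I+\lambda^2\prod_{l\ne m}r_l(A_l)\,v_mv_m^\top+E_m,\\
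\|E_m\|\le\eta+\frac{2\omega^+\|Y_{(m)}\Gamma_m\beta^+_{-m}\|+(\omega^+)^2\|\Gamma_m\|}{\operatorname{tr}\Gamma_m}.
\end{gathered}\tag{8}
$$

For $n=\infty$, these formulas hold in all dimensions with $\eta=0$.

**Lemma 3 (Near-optimal one-cluster fits).** *On $\mathcal E$, any separable $\Omega$ with $G_n(\Omega)\ge\max G_n-O(1)$ satisfies $r_m(\Omega_m)=\{1+O(p^{-1/4})\}\nu^2$ for all $m$. Here the maximum is over separable matrices. If $\lambda$ is fixed, the hypothesis holds for $\Omega=I$.*

**Lemma 4 (Small correlations).** *Work on $\mathcal E$. Use the pooled start, or the oracle start with $\lambda$ fixed. Fix $B\ge1$, suppose $\max_mx_m\le B(1+\epsilon)$, and put $z_m^{(t)}=q_m^{(t)}/\nu$.*

*(a) We have $(z_m^{(0)})^2=x_m/(1+\epsilon)+o(1)$.*

*(b) There are deterministic $e_t\ge0$ with $\sum_te_t=o(1)$ for which the following holds. If $\max_m|z_m^{(s)}|\le B$ for all $s\le t$, then $\langle\beta_m^{(t+1)},v_m\rangle=O(p^{-1/4})$ and*

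$$
z_m^{(t+1)}=(1-h)z_m^{(t)}+h\prod_lz_l^{(t)}\prod_{l<m}z_l^{(t+1)}\prod_{l>m}z_l^{(t)}+o(h)+O(e_t).\tag{9}
$$

*(c) If, in addition, $\max_m|z_m^{(t)}|\le c_0$ for a fixed $c_0<1$, then the run fails for large $p$.*

**Lemma 5 (Escape).** *Work on $\mathcal E$ with $\lambda$ fixed and either start. Fix $c_1>1$. Suppose that $p\min_m(q_m^{(t_0)})^2\ge c_1$ for some $t_0\ge0$, and that $(q^{(s)})^2\le1/D$ for all $s<t_0$. Then the run succeeds for large $p$.*

## B Proof of main results

### B1 Proof of Proposition 1

Changing the sign of any $v_m$ preserves the law of $X$, so we may assume that all $q_m^{(0)}>0$. Here $u_m=\beta_m$, and (6) has no error term. Induction over the updates gives $0<\gamma_m\le1$, $q_m^+\ge q_m$ and $k_m\ge\lambda^2(q^{(0)})^2$.

Each iteration divides the tangent of the angle between $\beta_m$ and $v_m$ by at least $1+k_m$. Hence $\beta_m^{(t)}\to v_m$. The map $F$ is bounded and Lipschitz, and $f(w)/w$ is bounded below on bounded intervals. So (7) gives $w_{t+1}/f(w_t)\to1$, and Lemma 1(c) gives $w_t\to\lambda$. ∎

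### B2 Proof of Theorem 1

**Step 1: Construction.** Every one-dimensional projection of $X$ on a unit vector has density at most $(2\pi)^{-1/2}$. Expanding in an eigenbasis of $\Omega$ therefore gives

$$
2\ell(U,\Omega)\le\log\det\Omega-\mathbb E\min_\pm(X\mp U)^\top\Omega(X\mp U)\le\log\det\Omega-c\operatorname{tr}\Omega .
$$

On a superlevel set of $\ell$, the second bound confines $\Omega$ to a compact set of positive definite matrices. The first then bounds $U$. Thus the superlevel sets are compact.

The reflection $I-2v_mv_m^\top$ in mode $m$ preserves the law of $X$. Let $\mathcal M_0$ be the closed set of parameters fixed by all $M$ reflections. On $\mathcal M_0$, each $v_m$ is an eigenvector of $\Omega_m$, and either $U=0$ or $\beta_m\perp v_m$ for all $m$.

Let $\mathcal A$ be the set of maximizers of $\ell$ on $\mathcal M_0$, and let $\ell^*$ be the maximum. Under any parameter in $\mathcal M_0$, the variable $\langle X,v\rangle$ is Gaussian. Under the truth it is not. Hence $\ell^*<\ell(\theta,I)$.

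**Step 2: Fixed-point equations.** Take a point of $\mathcal A$. Since $\langle W,\theta\rangle=0$, we have $Y=aW$, and $(Y,\Omega)\in\mathcal M_0$. Replacing $U$ by $Y$ strictly increases the expected complete log-likelihood, and hence $\ell$, unless $U=Y$. Therefore

$$
U=Y=a\Omega U.\tag{10}
$$

Fix $m$ and write $\Omega=\Sigma_m^{-1}\otimes\Gamma$, with mode $m$ placed first. The conditional maximizer over $\Sigma_m$ also stays in $\mathcal M_0$. By the same argument,

$$
D_m\Sigma_m=(\operatorname{tr}\Gamma)I+\lambda^2(v_{-m}^\top\Gamma v_{-m})v_mv_m^\top-\omega^2(\beta_{-m}^\top\Gamma\beta_{-m})\beta_m\beta_m^\top.\tag{11}
$$

Suppose that $U=0$. By (11), each covariance factor is a multiple of the identity plus a positive spike along $v_m$. Choose unit vectors $u_m\perp v_m$. Since $M\ge2$, the matrix $\Gamma$ is not scalar, and $u_{-m}$ is an eigenvector for its largest eigenvalue.

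Thus $u=\bigotimes_mu_m$ is an eigenvector of $\Omega^{-1}$ with eigenvalue $\sigma_0=\operatorname{tr}\Gamma/(D_m\|\Gamma\|)<1$. By (1), for small $s\neq0$,

$$
\ell(su,\Omega)-\ell(0,\Omega)=\tfrac12s^2(\sigma_0^{-2}-\sigma_0^{-1})+O(s^4)>0 .
$$

This contradicts maximality on $\mathcal M_0$, and (a) follows. By (10), each $\beta_m$ is an eigenvector of $\Omega_m$. By (10) and (11), population ECM fixes every point of $\mathcal A$.

**Step 3: Transverse coordinates.** Block Cholesky factorization writes each covariance factor as $J_m\Sigma_m^0J_m^\top$. Here $J_m=I+v_m\phi_m^\top$ with $\phi_m\perp v_m$, and $v_m$ is an eigenvector of $\Sigma_m^0$. Near $\mathcal A$, we can also write

$$
U=\omega^0\bigotimes_mJ_m(\beta_m^0+s_mv_m),\qquad\beta_m^0\perp v_m,\qquad\|\beta_m^0\|=1 .
$$

This gives smooth local coordinates, consisting of a point $\Theta^0\in\mathcal M_0$ and blocks $\psi_m=(s_m,\phi_m)$. The $m$th reflection changes only the sign of $\psi_m$. Hence

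$$
\ell(\Theta^0,\psi)=\ell(\Theta^0,0)+\sum_mH_m(\psi_m)+O(\|\psi\|^3),\tag{12}
$$

where the quadratic forms $H_m$ depend continuously on $\Theta^0$.

**Step 4: Each $H_m$ is negative definite on $\mathcal A$.** Perturb only block $m$, by $(s,\phi)$. Split the observation into $X'=(I-v_mv_m^\top)X_{(m)}$ and $X''=X_{(m)}^\top v_m$. Under the truth these are independent, $X'$ is standard Gaussian on its subspace, and $X''$ is centered with covariance $I+\lambda^2v_{-m}v_{-m}^\top$.

At the unperturbed point, define eigenvalues by

$$
\Sigma_mv_m=\sigma v_m,\qquad\Sigma_m\beta_m=\alpha\beta_m,\qquad\Gamma\beta_{-m}=\gamma\beta_{-m}.
$$

Let $\tilde\xi$ be the label in the fitted model. In that model, the law of $(\tilde\xi,X')$ does not depend on $(s,\phi)$. Given $(\tilde\xi,X')$, the vector $X''$ is normal with covariance $\sigma\Gamma^{-1}$ and mean

$$
\mu=\tilde\xi s\omega\beta_{-m}+X'^\top\phi .
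$$

So the change in likelihood is

$$
\mathbb E\log\mathbb E_{\tilde\xi\mid X'}\exp\{(\mu^\top\Gamma X''-\tfrac12\mu^\top\Gamma\mu)/\sigma\}.
$$

The outer expectation is under the truth. The inner one gives $\tilde\xi$ the conditional mean $\tanh\langle W,X\rangle$, which depends only on $X'$.

We have $\mathbb E\operatorname{Var}(\tilde\xi\mid X')=a$. By (10), $\mathbb E(\tilde\xi X')=\omega\beta_m\beta_{-m}^\top$. Since $\beta_{-m}\perp v_{-m}$, we also have $\mathbb E(\beta_{-m}^\top\Gamma X'')^2=\gamma^2$. Expanding to second order gives

$$
-2\sigma H_m=s^2\omega^2\gamma\Big(1-\frac{a\gamma}\sigma\Big)+2s\omega^2\gamma\langle\phi,\beta_m\rangle+\|\phi\|^2\operatorname{tr}\Gamma .
$$

Equation (10) gives $a\gamma=\alpha$. Equation (11) gives $D_m\alpha=\operatorname{tr}\Gamma-\omega^2\gamma$ and $D_m\sigma>\operatorname{tr}\Gamma$. The minimum of the last display over $\phi$ is therefore

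$$
s^2\omega^2\gamma\Big(1-\frac\alpha\sigma-\frac{\omega^2\gamma}{\operatorname{tr}\Gamma}\Big)=s^2\omega^2\gamma\alpha\Big(\frac{D_m}{\operatorname{tr}\Gamma}-\frac1\sigma\Big),
$$

which is positive for $s\ne0$. For $s=0$, the form equals $\|\phi\|^2\operatorname{tr}\Gamma$. So $H_m$ is negative definite.

By (12) and compactness, $\ell(\Theta^0,\psi)\le\ell(\Theta^0,0)-c\|\psi\|^2$ near $\mathcal A$. This proves (b).

**Step 5: Stability.** The population ECM map is continuous near $\mathcal A$ and fixes $\mathcal A$. Choose compact neighborhoods $\mathcal N_1\subset\mathcal N_2\subset\mathcal N$, inside the neighborhood from (b), so that the map sends $\mathcal N_1$ into the interior of $\mathcal N_2$. For some $c>0$, we have $\ell\le\ell^*-4c$ on $\mathcal N_2\setminus\mathcal N_1$. Put $\mathcal N'=\mathcal N_1\cap\{\ell>\ell^*-c\}$.

By the uniform law of large numbers, with probability tending to one, the sample map sends $\mathcal N_1$ into $\mathcal N_2$ and $|\ell_n-\ell|\le c$ on $\mathcal N_2$. For a sequence started in $\mathcal N'$, monotonicity of $\ell_n$ then rules out a first iterate in $\mathcal N_2\setminus\mathcal N_1$. ∎

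### B3 Proof of Theorem 2

For fixed $\lambda$, we have $h\sim\epsilon\sim\lambda^2/D$ and $\nu\sim p^{-1/2}$. Both starts satisfy $\Omega_m^{(0)}=I+O(1/D)$, by Step 1 of the proof of Lemma 4. If $\min_mx_m\ge c_1$, Lemma 5 therefore applies with $t_0=0$ and a slightly smaller constant.

For the compact sets, it suffices to treat sequences of starts along which $z^{(0)}$ converges, with $x$ tending to a point of $\mathcal B_0$ or $\mathcal B_\infty$. Choose a time $\tau_0$ at which the limiting solution of (2) lies in the corresponding open region. Choose $B$ so that $B-1$ exceeds every coordinate of this solution, and its square root, on $[0,\tau_0]$.

Since $h\to0$, equation (9) becomes

$$
z_m^{(t+1)}=z_m^{(t)}+hz_m^{(t)}\Big\{\prod_{l\ne m}(z_l^{(t)})^2-1\Big\}+o(h)+O(e_t).
$$

The errors sum to $o(1)$ over $t\le t_0=\lfloor\tau_0/(2h)\rfloor$. By the discrete Gronwall inequality, the bound $B$ is respected and $(z_m^{(t)})^2=x_m(2ht)+o(1)$ for all $t\le t_0$.

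In the case of $\mathcal B_0$, Lemma 4(c) applies at time $t_0$. In the case of $\mathcal B_\infty$, Lemma 5 applies, because $(q^{(s)})^2=O(1/d)\le1/D$ for $s\le t_0$. ∎

### B4 Proof of Corollary 1

Along (2), the differences $x_m-x_l$ decay like $e^{-\tau}$. A solution outside $\mathcal B_0\cup\mathcal B_\infty$ always satisfies $\min_mx_m\le1\le\max_mx_m$. It therefore exists for all time and converges to $\mathbf 1=(1,\dots,1)$.

Suppose two such solutions initially differ by a nonzero multiple of $\mathbf 1$. Their difference is then $s(\tau)\mathbf 1$, with $\dot s=\{M-1+o(1)\}s$ as $\tau\to\infty$. This contradicts $s\to0$. So each line parallel to $\mathbf 1$ contains at most one exceptional point, and the exceptional set is null.

For uniform factors, $x$ converges in law to $(g_1^2,\dots,g_M^2)$. The limits follow from Theorem 2 by exhausting $\mathcal B_0$ and $\mathcal B_\infty$ with compact sets. Since $(1,\infty)^M\subset\mathcal B_\infty$, we have $\pi_M>0$.

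The average $\bar x$ satisfies $d\bar x/d\tau\le\bar x^M-\bar x$, so $\bar x<1$ implies $x\in\mathcal B_0$. Thus $\pi_M\le\mathbb P(\chi^2_M\ge M)$. This is less than $1/2$, because the median of a gamma distribution is below its mean (Chen and Rubin, 1986).

If $\max_m\prod_{l\ne m}x_l<1$, all coordinates decrease to zero. A union bound and Markov's inequality give $\pi_M\le M(\mathbb E|g_1|)^{M-1}=M(2/\pi)^{(M-1)/2}$.

For $M=2$ and $x_1>x_2>0$, the quantity $x_1-x_2-\log(x_1/x_2)$ is conserved. It is positive on $\mathcal B_\infty$, negative on $\mathcal B_0$, and zero on the exceptional set. Write $(x_1,x_2)=R^2(\cos^2\varphi,\sin^2\varphi)$. Success corresponds to $R^2>2\log(\cot\varphi)/\cos2\varphi$, and $\mathbb P(R^2>s)=e^{-s/2}$ gives the integral. ∎

### B5 Proof of Theorem 3

By (3) and Lemma 4(a), $\max_m(z_m^{(0)})^2\le c_0+o(1)$. Lemma 4(c) shows that the run fails. For a uniform unit vector, the spherical cap bound gives $\mathbb P(x_m>s)\le2e^{-s/2}$ (Ball, 1997). A union bound over the modes completes the proof. ∎

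## C Proof of technical lemmas

### C1 Proof of Lemma 1

(a) By symmetry, we may take $X\sim N(\theta,I)$. Put $a(s)=\mathbb E\operatorname{sech}^2(s+wg)$. Gaussian integration by parts gives

$$
F(W)=a(y)W+\theta\int_0^ya(s)\,ds .
$$

As a convolution of symmetric unimodal functions, $a(s)$ is even and nonincreasing in $|s|$. Also $|a'|\le2a$. These facts give $1\le\rho\le e^{2|y|}$ and $a\rho\le a(0)$, where we take $\rho=1$ if $y=0$.

By Cauchy–Schwarz, $wa(0)=\mathbb E\{g\tanh(wg)\}\le\{1-a(0)\}^{1/2}$. Since $a(0)^2\le a(0)$, this gives $a(0)^2(1+w^2)\le1$.

(b) Taking reciprocals gives $w_T^{-2}\ge\sum_{j=1}^T(1+\chi)^{-j}\ge T/(1+\chi T)$.

(c) We have $f(w)=\mathbb E\{(\lambda+g)\tanh(w(\lambda+g))\}$. So $f$ is strictly increasing and $f(w)/w$ is strictly decreasing. Also $f(\lambda)=\lambda$, because $\tanh\langle\theta,X\rangle=\mathbb E(\xi\mid X)$.

Take a small closed interval $J$ centered at $\lambda$. The map $f$ sends $J$ into its interior and never moves a point across $\lambda$. The ratio $f(w)/w$ is at least $1+c$ below $J$ and at most $1-c$ above $J$. With small enough relative errors, the sequence therefore enters $J$ and stays there. ∎

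### C2 Proof of Lemma 2

The use of an error bound proportional to $\|W\|$ follows Wu and Zhou (2021). Assume $n<\infty$, and let $\tilde X_i=S^{-1/2}X_i$. In an orthonormal basis containing $v$, the coordinates of $\tilde X_i$ are independent and centered, with uniformly bounded eighth moments. For a symmetric slab $A$, including the whole space, put

$$
H_n(A)=n^{-1}\sum_i\tilde X_i\tilde X_i^\top1\{\tilde X_i\in A\}.
$$

Slabs pick out at most $(n+1)^{2d+2}$ subsets of the sample, and the unit sphere has a $1/4$-net of size at most $9^d$. Symmetrization and the sub-Gaussian maximal inequality give

$$
\mathbb E\sup_A\|H_n(A)-\mathbb EH_n(A)\|\le C\sqrt{\frac{d\log n}n}\ \mathbb E\Big(\sup_{\|b\|=1}\frac1n\sum_i\langle b,\tilde X_i\rangle^4\Big)^{1/2}.
$$

The inner supremum is at most $C+\|n^{-1}\sum_i\tilde X_i^{\otimes4}-\mathbb E\tilde X_1^{\otimes4}\|$. Its expectation is at most $C+Cd^2/\sqrt n=O(1)$. Since $n\ge d^4$, Markov's inequality shows that, with probability tending to one,

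$$
\sup_A\|H_n(A)-\mathbb EH_n(A)\|\le d^{-3/2}\log d .
$$

Taking $A$ to be the whole space gives both claims about $S_n$.

The function $\tanh(y)/y$ is even and decreases in $|y|$ from one to zero. It is therefore a mixture of indicators of symmetric intervals. Thus $F_n(W)$ is a mixture of the vectors $S^{1/2}H_n(A)S^{1/2}W$, with nonrandom mixing law. The last claim follows from $\|S\|=1+\lambda^2$. ∎

### C3 Proof of Lemma 3

Let $G_n^*(\Omega)=\max_{s>0}G_n(s\Omega)$. Then

$$
-2G_n^*(\Omega)=d+d\log\{\operatorname{tr}(\Omega S_n)/d\}-\log\det\Omega,
$$

so $|G_n^*-G^*|\le1$ on $\mathcal E$. Since $S\succeq I$, we have $\max G_n\le1-d/2$. For fixed $\lambda$, we have $G_n(I)\ge-d/2-O(1)$. This proves the last assertion.

Let $\bar\Omega=\bigotimes_m(I+\epsilon v_mv_m^\top)^{-1}$, whose factors have $r_m=\nu^2$. The hypothesis implies $G^*(\Omega)\ge G^*(\bar\Omega)-O(1)$.

Normalize $\kappa=1$ and $\operatorname{tr}\Omega_m=1$, and put $y_m=\log r_m(\Omega_m)$. Then $\operatorname{tr}(\Omega S)=1+\lambda^2e^{\sum_my_m}$. Hadamard's inequality and the arithmetic–geometric mean inequality give

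$$
\det\Omega_m\le e^{y_m}\{(1-e^{y_m})/(p-1)\}^{p-1},
$$

with equality for $\bar\Omega$. Hence $\Psi(y)\le\Psi(\bar y)+O(1)$, where $\bar y=(\log\nu^2)\mathbf 1$ and

$$
\Psi(y)=d\log\big(1+\lambda^2e^{\sum_my_m}\big)-D\sum_m\{y_m+(p-1)\log(1-e^{y_m})\}.
$$

The function $\Psi$ is convex. Each of its partial derivatives at $\bar y$ equals $Dh-D+D(1-h)=0$. On the unit ball around $\bar y$, its Hessian is at least $e^{-1}D(p-1)\nu^2I\succeq c\sqrt p\,I$. Convexity gives $\|y-\bar y\|=O(p^{-1/4})$. ∎

### C4 Proof of Lemma 4

Call $\Omega$ *regular with error $\zeta\le p^{-4/5}$* if $\kappa=\prod_{l<M}(p/\operatorname{tr}\Omega_l)$ and, for all $m$,

$$
\Omega_m^{-1}=I+\epsilon_mv_mv_m^\top+E_m,\qquad\|E_m\|\le\zeta,
$$

$$
|\epsilon_m/\epsilon-1|\le p^{-1/6},\qquad|r_m(\Omega_m)/\nu^2-1|\le p^{-1/5}.
$$

**Step 1: The initial value.** The pooled start exists because $S_n\succ0$. It is a fixed point of the covariance step with $V=S_n$. By (8) with $\omega^+=0$ and Lemma 3, it is regular with error $\eta$. For fixed $\lambda$, the oracle start is regular with error $\epsilon=O(1/D)$. In both cases $w_0\le2L$, and

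$$
q_m^{(0)}=\frac{1+o(1)}{1+\epsilon}\langle\beta_m^{(0)},v_m\rangle+O(p^{-4/5}).
$$

Part (a) follows from (3) and (4).

For (b), we show by induction that $\Omega^{(t)}$ stays regular and $w_t\le2L$. Assume both at time $t$, with error $\zeta_t$, and let $\max_m|z_m|\le B$.

**Step 2: The mean update.** By (4), $|y|=w\lambda|q|=O(p^{-1/2})$. Hence $a\ge c$ and $\rho=1+o(1)$.

We proceed through the modes. Suppose that $z_l'=O(1)$ and $\|u_l'-u_l\|=o(1)$ for $l<m$. Put

$$
\Pi_m=\prod_lz_l\prod_{l<m}z_l'\prod_{l>m}z_l .
$$

By (3), (4) and (6), $k_m=\epsilon\nu\{\Pi_m+o(1)\}=O(p^{-1/4})$. This gives the claimed bound on $\langle\beta_m^+,v_m\rangle$.

Let $A$ be any matrix with $A^{-1}=I+\tilde\epsilon v_mv_m^\top+O(\zeta)$, where $\tilde\epsilon=\{1+O(p^{-1/6})\}\epsilon$ and $\zeta\le p^{-4/5}$. Then

$$
Ab_m=u_m+\frac{k_m-\tilde\epsilon q_m}{1+\tilde\epsilon}v_m+O(\zeta+\eta)=u_m+h\nu\{\Pi_m-z_m+o(1)\}v_m+O(\zeta+\eta).
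$$

This vector has norm $1+O(h\nu^2+\zeta+\eta)$. Consequently,

$$
\frac{\langle A\beta_m^+,v_m\rangle}{\nu\|A\beta_m^+\|}=(1-h)z_m+h\Pi_m+o(h)+O\Big(\frac{\zeta+\eta}\nu\Big).\tag{13}
$$

The last term is $o(1)$ by (4) and (5). Taking $A=\Omega_m$ gives $z_m'=O(1)$ and $\|u_m'-u_m\|=o(1)$, which completes the induction over modes.

The same estimates give $\|\beta_l^+-u_l'\|^2=O((1+\epsilon)/p)$. Since $\lambda^2|qq'|=O(1/p)$, equation (7) and Lemma 1(a) yield

$$
\omega^+\le\frac w{\sqrt{1+w^2}}\Big\{1+O\Big(\frac{1+\epsilon}p+\eta\Big)\Big\}.\tag{14}
$$

**Step 3: The covariance update.** We again proceed through the modes. Suppose each factor $A_l$ of $\Gamma_m$ has the form allowed in Step 2, and that $r_l(A_l)=\{1+O(p^{-1/5})\}\nu^2$. Then $\operatorname{tr}\Gamma_m\asymp D$ and $\|\Gamma_m\|=O(1)$. By (13), $\langle A_l\beta_l^+,v_l\rangle=O(\nu)$, so

$$
\|Y_{(m)}\Gamma_m\beta_{-m}^+\|\le Cw(1+\lambda^2\nu^{2M-1}+\eta)\le Cw .
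$$

Equation (8) shows that $(\Omega_m^+)^{-1}$ has spike $\epsilon_m^+=\{1+O(p^{-1/5})\}\epsilon$ and error at most

$$
\zeta_{t+1}=\eta+Cw_t^2/D\le p^{-4/5}.\tag{15}
$$

It follows that

$$
r_m(\Omega_m^+)=\frac{1+O((1+\epsilon)\zeta_{t+1})}{p+(p-1)\epsilon_m^+}=\{1+O(p^{-1/5})\}\nu^2,
$$

which completes the induction over modes.

Now (13) applies with $A=\Omega_m^+$. In particular, $z_m^+=z_m'+o(1)$. Also $\|\Omega^+\|\le1+O(p^{-4/5})$. Put $\chi=(1+\epsilon)p^{-3/4}=o(1)$. By (14),

$$
w_{t+1}^2\le(1+\chi)w_t^2/(1+w_t^2),\tag{16}
$$

and so $w_{t+1}\le2L$.

**Step 4: Closing the induction.** The constant in the estimate for $r_m$ may have grown during Step 3. We restore it using the likelihood. We have $\log\cosh s\le s^2/2$ and

$$
W^{+\top}S_nW^+\le2w_{t+1}^2\{1+\lambda^2(q^+)^2\}=O(1).
$$

By (1), monotonicity and Lemma 3,

$$
G_n(\Omega^+)+O(1)\ge\ell_n(U^+,\Omega^+)\ge\ell_n(U^{(0)},\Omega^{(0)})\ge\max G_n-O(1).
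$$

Lemma 3 then gives $|r_m(\Omega_m^+)/\nu^2-1|=O(p^{-1/4})\le p^{-1/5}$. Thus $\Omega^+$ is regular, and none of the constants depends on $t$.

**Step 5: The errors.** By (15), (16) and Lemma 1(b),

$$
\frac{\zeta_{t+1}+\eta}\nu\le C\Big\{\frac\eta\nu+\frac\chi{D\nu}+\frac1{(t+1)D\nu}\Big\}.
$$

By (4) and (5), the first two terms are $o(h)$, and so is the third when $t\ge p$. Set $e_t=1\{t<p\}/\{(t+1)D\nu\}$. Then $\sum_te_t=O(p^{-1/4}\log p)$. In (13) with $A=\Omega_m^+$, replacing $z_l'$ by $z_l^+$ costs $o(h)$. This proves (b).

**Step 6: Trapping.** Fix $c_2\in(c_0,1)$ and let $Z_s=\max_m|z_m^{(s)}|$. Suppose $Z_s\le c_2$. Applying (9) to the modes in order shows that all $|z_m^{(s+1)}|\le1$, and that

$$
Z_{s+1}\le(1-h)Z_s+hZ_s^M+o(h)+Ce_s\le\{1-(1-c_2)h\}Z_s+o(h)+Ce_s .
$$

Iterating from time $t$ gives $Z_s\le c_0+o(1)\le c_2$ for every $s\ge t$.

Hence (b) applies at all times, and $\langle\beta_m^{(s)},v_m\rangle=O(p^{-1/4})$ for all $s$. Also, $\lambda|q^{(s)}|=O(p^{-1/2})$ by (4). The clustering error is therefore $1/2-O(p^{-1/2})$ at every iteration. ∎

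### C5 Proof of Lemma 5

**Step 1: The covariance stays near the identity.** For fixed $\lambda$, equation (5) gives $\eta=o(D^{-1}p^{-1/2})$. On $\mathcal E$,

$$
\|Y\|\le\min\{\|S_n\|^{1/2},\|S_n\|w\}\le C\min\{1,w\}.
$$

Suppose the current factors are within $1/2$ of $I$. The mean $U^+$ is an $\Omega$-orthogonal projection of $Y$, so $\omega^+\le C\|Y\|$. Then (8) puts the new factors within $C/D$ of $I$. The initial factors are also within $C/D$ of $I$. Thus $\Omega^{(t)}=I+O(1/D)$ and $w_t\le C$ throughout.

Using $r_l=\{1+O(1/D)\}/p$ in (8) improves this to

$$
\Omega_m^{(t+1)}=I-\frac{\lambda^2}Dv_mv_m^\top+O\Big(\eta+\frac1{D^2}+\frac{w_t^2}D\Big).\tag{17}
$$

Moreover, $w_{t+1}\le(1+C/D)\|Y\|$. Lemma 1(a) gives

$$
w_{t+1}^2\le\{1+C/D+C(q^{(t)})^2\}\,w_t^2/(1+w_t^2).
$$

By Lemma 1(b),

$$
w_t^2\le C\Big\{\frac1{t+1}+\frac1D+\max_{s\le t}(q^{(s)})^2\Big\}.\tag{18}
$$

**Step 2: The correlations grow.** Change the signs of the $v_m$ so that all $q_m^{(t_0)}>0$, and fix $c_2\in(1,c_1)$. We prove by induction on $t\ge t_0$ that, for all $m$,

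$$
q_m^{(t)}\ge\sqrt{c_2/p}\qquad\text{and}\qquad q_m^{(t)}\ge\tfrac12\max_{t_0\le s\le t}q_m^{(s)}.\tag{19}
$$

Assume (19) at time $t$, and put $P_m=\prod_{l\ne m}q_l^2\ge c_2/D$. Then $q_mP_m\ge\max\{q^2,D^{-1}p^{-1/2}\}$. By (17)–(19), both $\Omega_m$ and $\Omega_m^+$ equal $I-(\lambda^2/D)v_mv_m^\top$ up to an error $o(q_mP_m)+O(\tilde e_t)$, where

$$
\tilde e_t=\frac{1\{t<p\}}{(t+1)D},\qquad\sum_t\tilde e_t=o(p^{-1/2}).
$$

Suppose that $q_l'\ge\{1-o(1)\}q_l$ and $\langle u_l,u_l'\rangle\ge c$ for $l<m$. Since $a\ge c$ and $1\le\rho\le C$, equation (6) gives

$$
\{1-o(1)\}\lambda^2q_mP_m\le k_m\le C .
$$

Up to an error of the same order as above, both $\Omega_mb_m$ and $\Omega_m^+b_m$ equal $u_m+sv_m$, where

$$
C\ge s=(1-\lambda^2/D)k_m-\lambda^2q_m/D\ge c\,q_mP_m .
$$

The last inequality uses $P_m\ge c_2/D$ with $c_2>1$.

The correlation between $u_m+sv_m$ and $v_m$ has derivative $(1-q_m^2)(1+2sq_m+s^2)^{-3/2}$ in $s$. Therefore

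$$
\min\{q_m',q_m^+\}\ge q_m+q_mP_m\{c(1-q_m^2)-o(1)\}-C\tilde e_t.\tag{20}
$$

This gives $q_m'\ge\{1-o(1)\}q_m$. Also $\langle u_m,u_m'\rangle\ge c$, because $0\le s\le C$ and $q_m>0$. So (20) holds in every mode.

By (20), a coordinate that is at most $3/4$ decreases by at most $C\tilde e_t$. A coordinate above $3/4$ is still above $2/3$ after the step. Hence, for $t_0\le s\le t$,

$$
q_m^{(t+1)}\ge\min\{q_m^{(s)},2/3\}-o(p^{-1/2}),
$$

which proves (19) at time $t+1$.

For $t\ge p$, a coordinate that is at most $3/4$ increases by at least $cD^{-1}p^{-1/2}$. So after finitely many iterations, all coordinates stay above $2/3$. From then on, (20) gives $1-q_m^+\le(1-c)(1-q_m)+o(1)$. Thus $q_m$ and $q_m'$ are $1-o(1)$ for all sufficiently large $t$.

**Step 3: The weight.** For these $t$, the Lipschitz property of $F$ gives $Y=f(w_t)v+o(w_t)$. The ratio $f(w)/w$ is bounded below on $(0,C]$. Equation (7) and Step 1 therefore give $w_{t+1}=\{1+o(1)\}f(w_t)$. By Lemma 1(c), $\limsup_t|w_t-\lambda|=o(1)$.

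Finally, $U^{(t)}=(\Omega^{(t)})^{-1}W^{(t)}$ and $\Omega^{(t)}=I+O(1/D)$. Hence $\limsup_t\|U^{(t)}-\theta\|=o(1)$, and the run succeeds. ∎
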